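# Invisible Observations in Belief Propagation for Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

MEU belief propagation approximately solves an influence diagram by passing messages on a loopy junction graph. We ask which observations the resulting policies actually use. From an uninformative start, an observation can be used only if some path joining it to the decision traces a contractible loop in the junction graph. This test takes polynomial time, and generically it determines exactly which decisions ignore all their inputs. On the junction graph of Pearl's algorithm, every decision does. When the diagram without its observation arcs is singly connected, loops do not help: with clusters of size $w$, the best junction graph lets only $\Theta(\sqrt{wn})$ of $n$ agents placed at random on a Markov chain use what they see. The variational objective itself can underestimate the optimal utility by an exponential factor. Yet adding barren variables, which leave the decision problem unchanged, lowers the necessary cluster size from $\Omega(n)$ to $O(\log^2 n)$.

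## 1 Introduction

Loopy belief propagation (BP) is a standard approximation for graphical models whose junction trees are too large. Liu and Ihler [2012] extended it to decision making. They gave a variational form of the maximum expected utility (MEU) of an influence diagram, and derived from it a message passing algorithm, MEU-BP, with annealed and proximal variants. Their optimality guarantees concern junction trees. For large problems the algorithms are run on loopy junction graphs.

What separates decision making from marginal MAP is that decisions respond to observations. MEU-BP appears to allow for this, since every decision shares a cluster with all its parents. However, a useful observation typically creates a loop. The weather affects the forecast, the forecast informs the decision, and the decision meets the weather again in the utility. The value of information is carried by this loop, and loops are what BP approximates. How much of that value survives?

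We answer this question with a topological property of an observation arc, which we call *visibility*.

- MEU-BP never begins to use an invisible observation, while a decision with a visible parent generically responds to its parents (Theorem 3.2). Pearl's junction graph hides every observation (Corollary 3.3).
- If all loops come from observation arcs, a set of arcs can be made visible exactly when it fits in a junction *tree* of the same cluster size (Theorem 4.1). A single observation is valued either exactly or at zero (Theorem 4.2).
- On a simple Markov chain problem this gives a tight bound over all junction graphs, however many clusters they have (Theorem 5.1).
- Redundant variables remove the obstruction with clusters of polylogarithmic size (Theorem 4.3).

Section 2 fixes notation and Section 3 gives the criterion. Section 4 studies cluster size, and Section 5 works out the Markov chain example. Earlier work is discussed in Section 6, and Section 7 concludes. The longer proofs are in the appendix.

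## 2 Background

### 2.1 Influence Diagrams

An influence diagram has a finite set $V$ of variables, each with finitely many states and at least two. Some variables are decisions $d\in D$. A decision is drawn from a policy $\delta_d(x_d|x_{\mathrm{pa}(d)})$, and its family is $\mathrm{fam}(d)=\{d\}\cup\mathrm{pa}(d)$. By an *arc* we always mean an observation arc $y\to d$ with $y\in\mathrm{pa}(d)$. The diagram has no directed cycle, and perfect recall is not assumed.

The conditional probability tables and the utility factors multiply to $\exp\theta(\boldsymbol x)=\prod_\alpha\psi_\alpha(x_\alpha)$. Following Liu and Ihler, we allow arbitrary positive tables $\psi_\alpha$. Additive utilities are brought to this form by a selector variable, as in Section 5. The expected utility of a strategy is $\mathrm{EU}(\boldsymbol\delta)=\sum_{\boldsymbol x}e^{\theta(\boldsymbol x)}\prod_d\delta_d$. Its maximum satisfies [Liu and Ihler, 2012, Theorem 3.1]

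$$\log \mathrm{MEU}=\max_\nu\Big\{\mathbb E_\nu\theta+H_\nu(\boldsymbol x)-\sum_{d\in D}H_\nu(x_d|x_{\mathrm{pa}(d)})\Big\},\tag{1}$$

where $\nu$ ranges over joint distributions.

**The World.** We call the factor graph of the $\psi_\alpha$ the *world*. It contains all the variables but none of the policies. A policy is *blind* if it does not depend on $x_{\mathrm{pa}(d)}$.

### 2.2 MEU Belief Propagation

A junction graph $\mathcal G$ is a finite connected graph with a cluster $c_k\subseteq V$ at each node and a possibly empty separator $s_{kl}\subseteq c_k\cap c_l$ on each edge. For every variable $v$, the nodes and edges containing $v$ form a tree $T_v$. Each factor is assigned to one cluster containing its scope, called its *home*, and $\psi_k$ is the product of the factors at $k$. Each decision has its own *decision cluster*, which contains its family. The *width* of $\mathcal G$ is its largest cluster size.

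Let $\mathbb L$ be the set of cluster marginals $\boldsymbol\tau$ that agree on separators, and let $H_{\mathcal G}(\boldsymbol\tau)=\sum_kH(x_{c_k})-\sum_{kl}H(x_{s_{kl}})$. The junction graph approximation of (1) at temperature $\epsilon$ is

$$\max_{\boldsymbol\tau\in\mathbb L}\Big\{\sum_k\mathbb E_{\tau_k}\log\psi_k+H_{\mathcal G}(\boldsymbol\tau)-(1-\epsilon)\sum_{d}H(x_d|x_{\mathrm{pa}(d)})\Big\}.\tag{2}$$

The last terms are evaluated at the decision clusters. We write $\Phi_{\mathcal G}$ for the value at $\epsilon=0$.

**Messages.** MEU-BP forms beliefs $b_k\propto\psi_k\prod_jm_{j\to k}$. At the cluster $k$ of a decision $d$, it computes

$$\delta_d(x_d|x_{\mathrm{pa}(d)})=\frac{b_k(x_d,x_{\mathrm{pa}(d)})^{1/\epsilon}}{\sum_{x_d'}b_k(x'_d,x_{\mathrm{pa}(d)})^{1/\epsilon}},\qquad m_{k\to l}\propto\sum_{x_{c_k\setminus s_{kl}}}\psi_k\,\delta_d^{1-\epsilon}\prod_{j\ne l}m_{j\to k}.\tag{3}$$

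Other clusters omit $\delta_d^{1-\epsilon}$. Temperatures are positive, but may be arbitrarily small and may change between updates. The proximal variant also multiplies $\psi_k$ by a power of the previous policy. To round a policy we take its most probable action, breaking ties by a fixed order on actions.

## 3 Visibility of Observations

Let $\tilde{\mathcal G}$ be the universal cover of $\mathcal G$, that is, its tree of non-backtracking walks from a fixed node. The preimage of $T_v$ is a disjoint union of copies of $T_v$. We regard each copy as a separate variable, a *lift* of $v$. A node above $k$ then contains one lift of each variable in $c_k$, and we place on these lifts a copy of each factor with home $k$. The resulting factor graph is the *lifted world*. It is a covering of the world, and $\tilde{\mathcal G}$ is a possibly infinite junction tree for it.

For $u,v\in c_k$, write $u\sim_kv$ if their lifts at a node above $k$ are connected in the lifted world. The choice of node does not matter.

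**Definition.** An arc $y\to d$, or the parent $y$, is *visible* if $y\sim_kd$ at the decision cluster $k$ of $d$.

Equivalently, take a walk from $y$ to $d$ in the world. Starting at $k$, follow $T_y$ to the home of its first factor, then the tree of the next variable to the home of the next factor, and so on, returning to $k$ along $T_d$. The arc is visible exactly when some closed walk obtained in this way is contractible in $\mathcal G$. Visibility can be tested without building the cover.

**Lemma 3.1.** *The relations $\sim_k$ form the smallest family of equivalence relations such that (i) the scope of each factor lies in one class at its home, and (ii) $\sim_k$ and $\sim_l$ agree on $s_{kl}$. They can therefore be computed in polynomial time by merging classes. If $u\sim_kv$, then the two lifts are connected by factors within distance $t_0=2\sum_{kl}|s_{kl}|$ of their node.*

*Proof.* See Appendix A. □

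**Theorem 3.2.** *(a) Start MEU-BP from messages that are products of single-variable functions, for example uniform ones. For all tables, schedules and temperatures, every policy it computes depends only on visible parents. The same holds for the proximal variant started from uniform policies.*

*(b) Suppose $d$ has a visible parent. Use uniform initial messages, parallel updates and a constant temperature. For almost every $(\boldsymbol\theta,\epsilon)$, the policy of $d$ fails to be blind at every iteration $t\ge t_0$.*

*Proof.* (a) Say that a function on a cluster or separator *splits* if it is a product of functions of single classes. The factors split by (i), and by (ii) a message splits at one end of its edge exactly when it splits at the other. Products, powers and marginals of split functions split. So if the incoming messages split, then $b_k(x_{\mathrm{fam}(d)})^{1/\epsilon}$ splits. Normalizing over $x_d$ cancels every class except that of $d$. Hence $\delta_d$ depends only on visible parents, and the outgoing messages split. The extra proximal factor is a power of an earlier policy, so it also splits. Induction completes the proof.

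(b) See Appendix A. □

The simplest consequence concerns *Pearl's junction graph*. It has one cluster for each chance, decision or utility node. The cluster consists of that node's family or scope, and holds its table if it has one. The cluster of $y$ is joined to the cluster of each child of $y$ by the separator $\{y\}$.

**Corollary 3.3.** *On Pearl's junction graph, every policy computed by (3) is blind, whatever the positive initial messages. For every $\epsilon\ge0$, the value of (2) is unchanged if all observation arcs are deleted from the diagram.*

*Proof.* A decision cluster holds no factor and receives only single-variable messages. Its belief is therefore a product, which gives the first claim. In (2), this cluster and the separators to its parents contribute

$$H(x_{\mathrm{pa}(d)})-\sum_{y\in\mathrm{pa}(d)}H(x_y)+\epsilon H(x_d|x_{\mathrm{pa}(d)})\le\epsilon H(x_d).$$

Replacing the cluster marginal by the product of its single-variable marginals is feasible, changes no other term, and gives equality. The right side is the contribution of $d$ once its arcs are deleted. □

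For example, let an agent see a uniform variable with $q$ states, and pay it $1$ for naming that variable and $\eta<1$ otherwise. Then $\mathrm{MEU}=1$, but Pearl's graph reports $\eta+(1-\eta)/q$.

The diagnostic network experiment of Liu and Ihler [2012, Fig. 5] is described as using product utilities, uniform initialization and a junction graph corresponding to Pearl's algorithm. If that graph is the one above, its annealed and proximal runs searched only among blind strategies. We have not examined the implementation.

## 4 Cluster Size

We now ask how large the clusters must be to make observations visible. An arc between different components of the world is never visible, so from here on we assume there are no such arcs.

### 4.1 Acyclic Worlds

Suppose that the world is a forest, so that every loop involves an observation. One might expect loopy junction graphs to be at their best here. In fact they make nothing visible that a tree cannot.

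**Theorem 4.1.** *Let the world be a forest, let all decision families have size at most $w$, and let $S$ be a set of arcs. Some junction graph of width at most $w$ makes all of $S$ visible if and only if the diagram that keeps only the arcs in $S$ has a junction tree of width at most $w$.*

*Proof.* A connected covering of a tree is a copy of that tree. Choose one component of the lifted world above each component of the world, and let $W$ be the set of their variables. It contains exactly one lift of each variable. Intersect all clusters of $\tilde{\mathcal G}$ with $W$, and keep a finite subtree containing the nonempty ones. This is a junction tree for the world. The visible parents of a decision in $W$ also lie in $W$, and they share its lifted decision cluster. So the tree accommodates all visible arcs.

Conversely, take such a junction tree. For each $d$, add a decision cluster $\mathrm{fam}(d)$. Join it to the tree by a separator consisting of $d$ and its parents in $S$. For each other parent $y$, join it through a new cluster $\{y\}$ to a tree cluster containing $y$. Every $T_v$ remains a tree. A lift of the original tree carries a copy of the whole world, so the arcs in $S$ are visible. □

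Theorem 3.2 concerns the iterates of an algorithm. The next result concerns the global optimum of (2), however it is found. For $U\subseteq D$, let $\mathrm{MEU}^U$ be the value of the decision problem on $V\setminus U$ with log-weight $\max_{x_U}\theta(\boldsymbol x)$ and only the visible arcs. Thus $\mathrm{MEU}^\emptyset$ is the exact value after deleting the invisible arcs.

**Theorem 4.2.** *Let the world be a forest. Then $\Phi_{\mathcal G}\ge\log\mathrm{MEU}^\emptyset$. Suppose that no decision outside $U$ observes a decision in $U$, and that in each component of the world at most one invisible arc enters $D\setminus U$. Then*

$$\Phi_{\mathcal G}\le\log\mathrm{MEU}^U.$$

*In particular, $\Phi_{\mathcal G}=\log\mathrm{MEU}^\emptyset$ if each component has at most one invisible arc.*

*Proof.* See Appendix B. □

With a single observation, then, no junction graph captures only a part of its value. The idea of the proof is that an invisible arc reports on a different copy of the world. The copies can be ordered invariantly so that this one lies in the past, and conditioning on it reduces (2) to the exact duality (1).

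The restriction to one arc is needed, because invisible arcs can sustain each other. Let $a,b$ be independent and uniform on $q$ states, with a single factor $p(a,b)$. One agent sees $b$ and must name $a$, and another sees $a$ and must name $b$. Put the agents and their utilities in two fully joined copies of the cluster of all four variables. Attach the home of $p(a,b)$ by two paths, with separators $\{a\}$ and $\{b\}$. Both arcs are invisible, and $\mathrm{MEU}^\emptyset\to q^{-2}$ as the payoff for an error tends to zero. But taking all four variables equal and uniform in the large clusters, with $a,b$ independent at the home of $p$, gives $\Phi_{\mathcal G}\ge-\log q$.

### 4.2 Echo Variables

Theorem 4.1 suggests that the world has too few loops, so we add some. An *echo* of $y$ is a new chance variable $e$ with the same states as $y$, no children, and conditional table

$$p(x_e|x_y)=\phi(x_y,x_e)\cdot\phi(x_y,x_e),\qquad\phi(x_y,x_e)=\frac{1+\mathbf 1[x_e=x_y]}{\sqrt{|\mathbb X_y|+3}}.$$

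Here $|\mathbb X_y|$ is the number of states. We treat the two copies of $\phi$ as separate factors. An echo is barren, so it changes the expected utility of no strategy.

**Theorem 4.3.** *Consider any diagram with $n\ge2$ arcs whose factor scopes and decision families have size at most $s$. After adding one echo per arc, it has a junction graph of width $s+O(\log^2n)$ in which every arc is visible.*

*Proof.* See Appendix C. □

Each echo is carried around one cycle of the junction graph, with a copy of $\phi$ at each end. A cycle may pass through arcs that have already been made visible, and this keeps the congestion low. Visibility alone does not make the beliefs accurate, but in the next example it is enough to recover a nearly optimal strategy.

## 5 Agents on a Markov Chain

Fix $q\ge2$ and $0<\eta<1$. Let $h_1,\dots,h_{2n}$ be a Markov chain on $q$ states with a uniform start. At each step it is resampled uniformly with probability $\eta/2n$, and otherwise keeps its state. Given a permutation $\pi$ of $\{1,\dots,n\}$, agent $i$ observes $h_i$ and makes a guess $d_i$ at $h_{n+\pi(i)}$. Its utility $u_i$ is $1$ if the guess is right and $\eta$ otherwise.

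The problem is trivial. If all agents copy their observations, they are all right with probability at least $1-\eta$. A blind agent has expected utility

$$\beta=\eta+(1-\eta)/q.$$

With total utility $\prod_iu_i$, the world is a tree.

**Theorem 5.1.** *Let $\pi$ be uniformly random and let $C=\sqrt{8e^{15}}$. With probability that is positive for every $n$ and tends to one, the following holds for all $w$: every junction graph of width at most $w$ has fewer than $C\sqrt{wn}$ visible arcs. Conversely, for $4\le w\le n$, the largest number of visible arcs at width $w$ has expectation at least $\sqrt{wn}/32$.*

*Proof.* See Appendix D. □

Fix a permutation satisfying the first assertion. We treat both kinds of utility. The average $\frac1n\sum_iu_i$ is encoded by a uniform selector $z$, with one factor per agent that equals $u_i$ if $z=i$ and $1$ otherwise.

**Corollary 5.2.** *Run MEU-BP or its proximal variant from a uniform start, on any junction graph of width at most $w$.*

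*(a) With the average utility, every strategy computed, rounded or not, has expected utility at most $\beta+C\sqrt{w/n}$.*

*(b) Take $r$ independent copies of the problem with $n=\lceil C^2w\rceil$, and multiply all utilities. Then $\mathrm{MEU}\ge(1-\eta)^r$, whereas every strategy computed has expected utility at most $\beta^r$, and $\exp\Phi_{\mathcal G}\le\beta^r$.*

*Proof.* (a) Deleting $z$ gives a junction graph for the product version. Use its classes $\sim_k$. Each factor is invariant under applying one permutation of the $q$ states to all variables of any single class, with $z$ fixed. The updates preserve this invariance. If the arc of agent $i$ is invisible, its belief is thus invariant under permuting $d_i$ with $h_i$ fixed. Its policy is uniform, and rounds to a constant. Now apply Theorem 5.1.

(b) Restricting the junction tree of Theorem 4.1 to one copy and applying Theorem 5.1 shows that each copy has an agent with an invisible arc. This agent is blind by Theorem 3.2. Since all $u_i\le1$, its copy has expected utility at most $\beta$. Let $U$ consist of all agents except these $r$. Then $\mathrm{MEU}^U=\beta^r$, and Theorem 4.2 applies. □

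For small $\eta$, part (a) says that every junction graph of sublinear width does little better than guessing. The gap in (b) is $q^{\Omega(|D|/w)}$. Echoes change the outcome.

**Corollary 5.3.** *Take the product version with any $\pi$, and the junction graph of width $O(\log^2n)$ from Theorem 4.3. Run (3) in parallel from uniform messages, at any temperatures in $(0,1]$. From iteration $t_0$ on, every rounded policy copies its observation.*

*Proof.* Call a function *attractive* if it equals $A+B\,\mathbf 1[x_u=x_v]$ with $A>0$ and $B\ge0$. All nonconstant factors, including the echoes, are attractive with $B>0$. Suppose that all earlier policies are attractive, so that their powers $\delta^{1-\epsilon}$ are too. Unrolling (3) expresses the belief on $(h_i,d_i)$ as a marginal of a finite product of attractive functions on the cover.

Expand this product as in Fortuin and Kasteleyn [1972]. In each term the two variables are either independent and uniform, or equal and uniform. So the belief is attractive, and hence so is the new policy. For $t\ge t_0$, Lemma 3.1 supplies a path of factors with $B>0$ between the two variables. The belief then has $B>0$, and the unique most probable action is $d_i=h_i$. □

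## 6 Related Works

Graphical criteria for the value of information concern exact solutions [Lauritzen and Nilsson, 2001, van Merwijk et al., 2022]. Visibility instead depends on the approximation, and we know of no earlier criterion or width bound of this kind for MEU-BP. Mauá et al. [2012] show that approximating MEU is NP-hard. Our lower bounds apply only to junction graph methods, but they are unconditional and hold on easy instances.

Junction graphs of adjustable width are developed by Mateescu et al. [2010]. Choi and Darwiche [2006] interpret loopy BP as exact inference after deleting edges and compensating for them, which is the closest precedent for Corollary 3.3. Unwrapping BP into a tree is standard [Weiss, 2000]. Diestel et al. [2022] relate graph decompositions to tree decompositions of covers, and Gelfand and Welling [2012] use cycle bases to design region graphs.

The entropy inequality in Appendix B adapts ideas from ergodic theory: the invariance of Bowen's [2010] entropy for free group actions under enlarging a partition, and upper bounds obtained by conditioning on a past [Seward, 2016]. Its last step resembles the conditional entropy bounds of Globerson and Jaakkola [2007]. The choice of cycles in Theorem 4.3 is a variant of the decongestion lemma of Freedman and Hastings [2021].

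## 7 Conclusion

Putting a decision and its parents in one cluster does not ensure that MEU-BP uses those parents. A loop that makes the observation informative must also be contractible, and this can be checked before any message is sent. Meeting the condition can require linear width, or only polylogarithmic width after a redundant change of the model.

Some questions remain. For a decision with several parents, we determine whether it is blind but not which visible parents it uses. Correlated initial messages fall outside Theorem 3.2, although Corollary 3.3 and Theorem 4.2 do not depend on initialization. Our lower bounds also do not cover general region graphs, which may be better suited to decision problems.

## Appendix

### A Proofs for Section 3

**Proof of Lemma 3.1.** Properties (i) and (ii) follow from the definition. Let $\approx_k$ be another family with these properties, and lift it to $\tilde{\mathcal G}$.

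If equivalence relations on sets $A$ and $B$ agree on $A\cap B$, the relation they generate restricts to each of them. Indeed, in a chain between elements of $A$, each run of $B$-steps starts and ends in $A\cap B$, and can be replaced by one $A$-step. Apply this while building a finite subtree of $\tilde{\mathcal G}$ one leaf at a time. Each new cluster meets the earlier ones in its separator, where (ii) holds. So the relation generated on the subtree restricts to $\approx_k$ on each cluster. A path in the lifted world uses factors from a finite subtree, and by (i) its ends are related. Hence $u\sim_kv$ implies $u\approx_kv$.

For the last claim, fix a lift of the edge $kl$. Let $\Pi^t_{k\to l}$ partition $s_{kl}$ by connectivity through the factors on the $k$ side at distance less than $t$ from the $k$ end. Then $\Pi^{t+1}_{k\to l}$ is determined by the scopes at $k$ and the partitions $\Pi^t_{j\to k}$ for $j\ne l$. The partitions only coarsen, and if none changes in one step, none changes again. At most $t_0$ merges can occur, so they are stationary from time $t_0$. Together with the scopes at $k$, the incoming partitions generate $\sim_k$. □

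**Proof of Theorem 3.2(b).** Fix $t\ge t_0$ and a visible parent $y$. The entries of $\delta_d$ at iteration $t$ are real analytic in the log-tables and in $\epsilon\in(0,\infty)$. Blindness is a system of equations between these entries. It therefore holds only on a null set if it fails at one point.

Take $\epsilon=1$, where (3) is sum-product BP. The belief at $k$ is then the exact marginal of the lifted factors within distance $t$ of a node above $k$. Label two states of each variable $1$ and $2$, and let each positive table tend to $\mathbf 1[x_\alpha\equiv1]+\mathbf 1[x_\alpha\equiv2]$. By Lemma 3.1, the lifts of $y$ and $d$ are connected in this finite model. Their joint belief tends to the uniform distribution on $\{(1,1),(2,2)\}$. Near the limit they are dependent, so $\delta_d$ is not blind. A countable union over $t$ finishes the proof. □

### B Proof of Theorem 4.2

Let $\Gamma$ be the group of deck transformations of $\tilde{\mathcal G}$. It is a free group, and it acts freely and transitively on the lifts of each node, edge and variable. Take $W$ as in the proof of Theorem 4.1, with components $W_j$. The sets $\gamma W$ for $\gamma\in\Gamma$ partition the lifted variables.

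**Lower Bound.** Let $\boldsymbol\delta$ be an optimal deterministic strategy using only visible arcs, and let $\nu\propto e^\theta\prod_d\delta_d$. Then $\mathbb E_\nu\theta+H(\nu)=\log\mathrm{MEU}^\emptyset$. Put independent copies of $\nu$ on the sets $\gamma W$. The resulting law is $\Gamma$-invariant, so its cluster marginals define some $\boldsymbol\tau\in\mathbb L$.

By independence, the entropy of a cluster or separator is the sum of the entropies of its intersections with the sets $\gamma W$. Translate each intersection back to $W$. This shows that $H_{\mathcal G}(\boldsymbol\tau)$ is the junction tree entropy of $\nu$ on the tree of Theorem 4.1. It equals $H(\nu)$, since $\nu$ factorizes on that tree. The first term of (2) is $\mathbb E_\nu\theta$, and the conditional entropies of the decisions vanish. Hence $\Phi_{\mathcal G}\ge\log\mathrm{MEU}^\emptyset$.

**An Entropy Inequality.** Now take any $\boldsymbol\tau\in\mathbb L$. Applying the junction tree formula on finite subtrees defines a $\Gamma$-invariant law $\mu$ on the lifted variables. Its cluster marginals are the $\tau_k$, and the two sides of each edge are independent given its separator. Entropies below are taken under $\mu$.

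**Lemma B.1.** *Let $\prec$ be a $\Gamma$-invariant total order on the lifted variables. For each $v\in W$, let $P_v$ be a finite set of predecessors of $v$. Then*

$$H_{\mathcal G}(\boldsymbol\tau)\le\sum_{v\in W}H(x_v|x_{P_v}).$$

*Proof.* The quantity $H_{\mathcal G}$ is the sum of cluster entropies minus the sum of separator entropies, with one term per $\Gamma$-orbit. We first show that it is unchanged when the subtrees of the lifted variables are enlarged invariantly.

Extend the current subtree of a variable $u$ across one edge to a new node, and do the same for all translates of $u$. Let $s$ and $c$ be the separator and cluster there before the extension. As the action is free, each gains only $u$. The change is therefore $H(x_u|x_c)-H(x_u|x_s)$. The original subtree of $u$ lies on one side of the edge, those of $c\setminus s$ lie on the other, and $s$ contains the original separator. So $x_u$ is independent of $x_{c\setminus s}$ given $x_s$, and the change is zero.

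After finitely many extensions, each $v\in W$ shares some cluster with all of $P_v$. Expand every entropy by the chain rule in the order $\prec$, and translate each term so that its variable lies in $W$. Writing $A^{\prec v}=\{u\in A:u\prec v\}$, we get

$$H_{\mathcal G}=\sum_{v\in W}\Big[\sum_{c\ni v}H(x_v|x_{c^{\prec v}})-\sum_{s\ni v}H(x_v|x_{s^{\prec v}})\Big],$$

where the inner sums run over the nodes and edges of the enlarged subtree of $v$. Root this subtree at the cluster containing $P_v$. Pair each other cluster with its separator toward the root. Each pair contributes at most zero, because conditioning reduces entropy. The root contributes at most $H(x_v|x_{P_v})$. □

**Upper Bound.** Let $W'_j$ be $W_j$ without the lifts of $U$. If an invisible arc enters a decision of $W'_j$, let $Y_j$ consist of the corresponding parent in that decision's lifted cluster. Otherwise let $Y_j=\emptyset$. In the first case, $Y_j\subseteq g_jW'_j$ for some $g_j\ne1$.

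Every free group has a total order that is invariant under left multiplication [Neumann, 1949]. Reversing it if necessary, choose such an order $<_j$ with $g_j<_j1$. Any such order will do when $Y_j$ is empty. Now order the lifted variables as follows.

1. First come the lifts of $V\setminus U$. Sort them by component $j$, then by their copy $\gamma W_j$ using $<_j$, and then by a fixed order on $V$.
2. Then come the lifts of $U$. Sort them by a topological order of the diagram, and then by copy.

This order is $\Gamma$-invariant. For a lift of a decision in $U$, let $P_v$ be its lifted parents. For $v\in W'_j$, let $P_v$ consist of $Y_j$ and the predecessors of $v$ in $W'_j$. Lemma B.1 gives

$$H_{\mathcal G}\le\sum_jH(x_{W'_j}|x_{Y_j})+\sum_{d\in U}H(x_d|x_{\mathrm{pa}(d)}).$$

The visible parents $\mathrm{vis}(d)$ of a decision $d\in W'_j$ lie in $W'_j$, and $H(x_d|x_{\mathrm{pa}(d)})\ge H(x_d|x_{\mathrm{vis}(d)},x_{Y_j})$. Let $\theta_j$ be the sum of the log-factors of component $j$. The first term of (2) equals $\sum_j\mathbb E_\mu\theta_j(x_{W_j})$. The objective at $\epsilon=0$ is therefore at most

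$$\sum_j\Big[\mathbb E_\mu\max_{x_U}\theta_j+H(x_{W'_j}|x_{Y_j})-\sum_{d\in W'_j}H(x_d|x_{\mathrm{vis}(d)},x_{Y_j})\Big],$$

where the inner sum is over decisions. Condition the $j$th bracket on $x_{Y_j}$ and apply (1). It is at most the log-value of component $j$ in the problem defining $\mathrm{MEU}^U$. These values multiply over components, so $\Phi_{\mathcal G}\le\log\mathrm{MEU}^U$. □

### C Proof of Theorem 4.3

**The Base Graph.** Take one cluster for each variable, each factor scope and each decision family. Join $\{v\}$ to every scope and family containing $v$, with separator $\{v\}$. Replace each cluster by a path of copies with full separators, attaching one of its old edges to each copy. Any one copy serves as home or decision cluster. The maximum degree is now at most three.

Identify an arc $y\to d$ with the edge from a copy of $\{y\}$ to a copy of $\mathrm{fam}(d)$. Let $F$ be a maximal spanning forest of the graph without the arc edges. The ends of each arc lie in one tree of $F$, since $y$ and $d$ are connected in the world.

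**Choosing Cycles.** We use a theorem of Erdős and Pósa [1962]: for some absolute $c>0$, a graph of cycle rank $m\ge1$ has at least $cm/\log(2m)$ edge-disjoint cycles. When the maximum degree is three, these cycles are vertex-disjoint.

Apply this to $F$ together with the $m$ arcs that remain. Each cycle found contains an arc. Choose one such arc $a$, name the cycle $C_a$, and remove $a$. Repeat until no arcs remain. Each round removes at least a fraction $c/\log(2n)$ of the remaining arcs, so there are $O(\log^2n)$ rounds. Each node lies on at most one cycle per round. Every arc on $C_a$ other than $a$ is removed in a strictly later round.

**Placing Echoes.** Return to the full base graph. For each arc $a=(y\to d)$, add an echo $e_a$ of $y$ to every cluster and separator of the path $C_a-a$. Both ends of this path contain $y$, and we assign one copy of $\phi$ to each. Join different components by empty separators. The result is a junction graph of width $s+O(\log^2n)$.

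We prove visibility by induction from the last round to the first. Copies of one cluster have the same relations among their original variables. Define the *main class* of a cluster to be the class of $v$ in a copy of $\{v\}$, the class of the scope in a copy of a scope, and the class of $d'$ in a copy of $\mathrm{fam}(d')$.

Each separator of $C_a-a$ contains a variable that lies in the main class at both its ends. For arc edges this is the induction hypothesis, and for other edges it is immediate. At the $\{y\}$ end of the path, $\phi$ puts $e_a$ in the main class. By Lemma 3.1(ii), it stays in the main class along the whole path. At the other end we thus have $e_a\sim d$, and the second copy of $\phi$ gives $e_a\sim y$. Hence $y\sim d$. □

### D Proof of Theorem 5.1

A set of agents carries two linear orders, one by observed site and one by target site. Their relative arrangement is its *pattern*. Call the set *$K$-divisible* if every subset of size $m\ge2$ has a two-coloring with at least $m/3$ agents of each color and at most $K$ color changes along each order.

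**Visible Agents Are $2w$-Divisible.** Take the junction tree given by Theorem 4.1. Give each visible agent its own leaf $\{h_i,d_i\}$, and duplicate clusters until the maximum degree is three. For any $m\ge2$ of these leaves, some edge has at least $m/3$ of them on each side. Color the agents by side, and let $Z$ be the separator of this edge, so $|Z|\le w$.

If agents $i,j$ have different colors, then every path in the world from $h_i$ to $h_j$, or from $d_i$ to $d_j$, meets $Z$. The paths from $h_i$ to $h_j$ for consecutive agents in the first order cover each variable at most twice. So do the paths from $d_i$ to $d_j$ for consecutive agents in the second order. Each order therefore has at most $2w$ color changes.

**Counting Patterns.** Let $N(m)$ be the number of $K$-divisible patterns of size $m$. A pattern is determined by its color sequences in the two orders and by the patterns of the two color classes. For $m\ge K$, at most $2(em/K)^K$ color sequences have at most $K$ changes. Thus

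$$N(m)\le4(em/K)^{2K}\max_{m/3\le j\le2m/3}N(j)N(m-j).$$

We claim that for $m\ge K$,

$$\log N(m)\le m\log K+13m-11\sqrt{Km}.$$

For $m<3K$ this follows from $N(m)\le(3K)^m$. For $m\ge3K$, both color classes have size at least $K$, and $\sqrt j+\sqrt{m-j}\ge1.39\sqrt m$. The inequality $\log(ex)\le2\sqrt x-1$ gives $\log4+2K\log(em/K)\le4\sqrt{Km}$. Since $4-11\cdot1.39<-11$, the claim follows by induction. In particular, $N(m)\le(e^{13}K)^m$.

**Union Bound.** Let $K=2w$ and $C\sqrt{wn}\le m\le n$, which forces $m\ge K$. A fixed set of $m$ agents has a uniformly random pattern. The probability that some such set is $K$-divisible is at most

$$\binom nm\frac{N(m)}{m!}\le\Big(\frac{2e^{15}wn}{m^2}\Big)^m\le4^{-m}.$$

At most $m$ values of $w$ are relevant for each $m$. The total failure probability is at most $\sum_{m\ge C\sqrt n}m4^{-m}$, which is less than one and tends to zero.

**Tightness.** Let $\ell=\lceil\sqrt{wn}\rceil$. Starting from the middle of the chain, mark off $J=\lfloor n/\ell\rfloor\ge\frac14\sqrt{n/w}$ blocks of length $\ell$ in each direction. Let $X_j$ count the agents that observe the $j$th left block and guess at the $j$th right block. This count is hypergeometric, with mean $\ell^2/n\ge w\ge4$ and variance at most its mean. Cantelli's inequality gives $\Pr(X_j\ge w/2)\ge1/2$.

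Keep the arcs of $\min(X_j,w-3)$ of these agents. Since $w-3\ge w/4$, the expected number of arcs kept is at least $Jw/8\ge\sqrt{wn}/32$.

Build a path of clusters by moving two pointers outward from the middle, one step at a time, completing each pair of blocks before starting the next. A cluster holds three chain variables and the kept decisions of the current pair of blocks. Give every other decision a leaf with its target. This is a junction tree of width at most $w$ for the kept arcs, and Theorem 4.1 makes them all visible. □
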